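\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}_{\mathcal{G}}}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Continuous-Time Decentralized Online Estimation Under Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fu, Chen and Li on the mean square asymptotic stability of linear stochastic differential equations (SDEs) with random time-varying coefficients. The proof expands the squared norm of the solution over one excitation interval and needs no numerical approximation. It uses only two of the original hypotheses: the coefficients have deterministic square integrable bounds, and the drift satisfies a stochastic persistence of excitation condition. The convergence theorem for their decentralized estimation algorithm, with bounded measurement matrices, square integrable gains and the same excitation condition, follows at once. Under these hypotheses the argument also permits noise intensities that grow linearly with the state, and it yields almost sure convergence.
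\end{abstract}

\begin{IEEEkeywords}
Decentralized online estimation, stochastic differential equation, random coefficient, mean square stability, persistence of excitation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{n} decentralized online estimation, the nodes of a network learn a common parameter from their own measurements and from noisy messages sent by their neighbors. Sensing failures make the measurement matrices random. The estimation error then obeys a linear equation whose random drift may be contracting only on average over an interval of time.

The discrete-time problem has been studied in depth. Guo \cite{Guo} introduced a stochastic persistence of excitation condition for centralized estimation. Wang et al.\ \cite{WLZ} extended it to networks and proved convergence by the binomial expansion of random matrix products. Zhang et al.\ \cite{ZLF} derived a supermartingale-type inequality over each excitation interval. They allowed additive and multiplicative communication noises that are independent of the measurement matrices and the graphs.

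In continuous time, Geman \cite{Geman} obtained stability results for ordinary differential equations with mixing random coefficients. Bishop and Del Moral \cite{BD} treated linear SDEs whose drift is a small random perturbation of an exponentially stable one. Recently, Fu, Chen and Li \cite{FCL} proved mean square asymptotic stability for linear SDEs with decaying random coefficients under a stochastic persistence of excitation condition. This is their Theorem 1. From it they deduced a version for polynomially decaying coefficients (their Theorem 2) and the convergence of a decentralized estimation algorithm (their Theorem 3).

The proof in \cite{FCL} is the only earlier one known to us. It constructs a discrete-time and a continuous-time numerical solution. It proves stability of the first by expanding matrix products and transfers this to the second. It then compares the second with the true solution by the Gronwall inequality along an auxiliary sequence of times. We work with the true solution throughout. Our contributions are the following.

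\begin{itemize}
\item We prove Theorem 1 of \cite{FCL} in three short steps, using the It\^o isometry and the inequalities of Minkowski and Cauchy--Schwarz. Theorems 2 and 3 of \cite{FCL} follow in a few lines each. No result of \cite{FCL} and no other stability theorem is used.

\item Unlike \cite{FCL}, we assume only deterministic square integrable bounds on the coefficients and the excitation condition. The drift must be adapted, but it may depend on the noise. The same proof covers noise intensities of linear growth in the state, and so includes multiplicative communication noises of this kind, a case left for future work in \cite{FCL}. A brief additional argument gives almost sure convergence.
\end{itemize}

The ideas behind the three steps are not new. Testing a Lyapunov function only at sampling times is the approach of Aeyels and Peuteman \cite{AP}. Freezing the state at an earlier time and conditioning on the past is standard in stochastic approximation, and our estimate (\ref{inc}) is a mean square analogue of Lemma 1 of Srikant and Ying \cite{SY}. Our inequality (\ref{rec}) has the same form as the discrete-time inequality in Lemma 1 of \cite{ZLF}. The weighting by a product in the last step is the device of Robbins and Siegmund \cite{RS}. What we add is the observation that these ideas apply directly to the SDE.

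Section \ref{sec:form} describes the algorithm and its error equation. Section \ref{sec:stab} proves the stability theorem, and Section \ref{sec:conv} applies it to the algorithm. Section \ref{sec:ex} shows by examples that the remaining hypotheses cannot simply be deleted, and Section \ref{sec:conc} concludes.

Symbols and notations:
$\|\cdot\|_2$: Euclidean norm, or the induced matrix norm;
$\|\cdot\|_F$: Frobenius norm;
$\|\xi\|_{L^2}=(\E[\|\xi\|_2^2])^{1/2}$;
$I_n$: identity matrix;
$\otimes$: Kronecker product;
$B\geq C$: $B-C$ is positive semidefinite;
$\mu_2(B)=\lambda_{\max}((B+B^\top)/2)$, so that $\xi^\top B\xi\leq\mu_2(B)\|\xi\|_2^2$;
$\{\F(t),t\geq0\}$: a filtration on a complete probability space, with the null sets in $\F(0)$;
$\mathcal O(\cdot)$: an upper bound up to a constant factor as $t\to\infty$.

\section{Problem Formulations}\label{sec:form}

Let $\mathcal G$ be a fixed digraph on $N$ nodes, with adjacency matrix $[a_{ij}]$ and Laplacian matrix $\Lap$. Node $i$ observes an unknown vector $\theta\in\R^n$ through $dz_i(t)=H_i(t)\theta\,dt$. It updates its estimate by
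\begin{equation}\label{alg}
d\theta_i(t)=\alpha(t)H_i^\top(t)\big[dz_i(t)-H_i(t)\theta_i(t)dt\big]+\beta(t)\sum_{j=1}^N a_{ij}\,dy_{ji}(t),
\end{equation}
where
\[
dy_{ji}(t)=(\theta_j(t)-\theta_i(t))dt+f_{ji}(\theta_j(t)-\theta_i(t))\,dw_{ji}(t).
\]
The noise intensities $f_{ji}:\R^n\to\R^n$ are globally Lipschitz. Constant intensities $f_{ji}\equiv\sigma_{ji}$ give the additive noise model of \cite{FCL}. The $w_{ji}$ are the components of a standard Wiener process $w$ with respect to $\{\F(t)\}$, and the matrices $H_i(t)$ are progressively measurable. The gains are deterministic, with $\alpha$ and $\beta^2$ locally integrable. The initial estimates are $\F(0)$-measurable and square integrable.

Let $e(t)$ be the column vector formed by the errors $e_i(t)=\theta_i(t)-\theta$. Write $\mathcal H(t)=\mathbf{diag}\{H_1(t),\dots,H_N(t)\}$ and $r(t)=\mathcal H^\top(t)\mathcal H(t)$. Since $\theta_j-\theta_i=e_j-e_i$, (\ref{alg}) becomes
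\begin{equation}\label{err}
de(t)=-\big[\alpha(t)r(t)+\beta(t)(\Lap\otimes I_n)\big]e(t)dt+\beta(t)G(e(t))dw(t).
\end{equation}
Here the column of $G(e)$ that multiplies $dw_{ji}$ has $i$th block $a_{ij}f_{ji}(e_j-e_i)$ and is zero elsewhere. Hence $\|G(e)\|_F\leq C_G(1+\|e\|_2)$ for a constant $C_G$.

Equation (\ref{err}) is of the form
\begin{equation}\label{sde}
dx(t)=A(t)x(t)dt+D(t)dw(t),\qquad x(0)=x_0,
\end{equation}
where $x(t)\in\R^n$, $w$ is a standard Wiener process with respect to $\{\F(t)\}$, and $A$ and $D$ are progressively measurable matrix processes. We allow $D(t)$ to depend on $x(t)$. A solution is a continuous adapted process satisfying the integral form of (\ref{sde}).

\begin{definition}[See \cite{FCL}]
The solution of (\ref{sde}) is called mean square asymptotically stable if $\E[\|x(t)\|_2^2]\to0$ as $t\to\infty$ whenever $x_0$ is $\F(0)$-measurable and square integrable.
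\end{definition}

Only such initial values are considered below.

\section{Asymptotic stability of the solution}\label{sec:stab}

We impose one assumption on the size of the coefficients and one excitation condition on the drift.

\begin{assumption}\label{as}
There are deterministic functions $a,d\geq0$, with $a$ and $d^2$ locally integrable and $\int_T^\infty(a^2(t)+d^2(t))dt<\infty$ for some $T\geq0$, such that
\[
\|A(t)\|_2\leq a(t),\qquad \|D(t)\|_F\leq d(t)\big(1+\|x(t)\|_2\big),\qquad t\geq0,\ \text{a.s.}
\]
\end{assumption}

\begin{condition}\label{pe}
There are a constant $\tau>0$ and real numbers $c(m)$ with $\sum_{m=0}^\infty c(m)=\infty$ such that, for all sufficiently large $m$,
\begin{equation}\label{exc}
\mu_2\bigg(\E\bigg[\int_{m\tau}^{(m+1)\tau}A(s)ds\,\bigg|\,\F(m\tau)\bigg]\bigg)\leq-c(m)\leq0\quad\text{a.s.}
\end{equation}
\end{condition}

\begin{remark}\label{rem:cover}
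The hypotheses of Theorem 1 of \cite{FCL} imply ours. Assumption 1 of \cite{FCL} gives $\|A(t)\|_2\leq a(t)$ and $\|D(t)\|_2\leq d(t)$ with $a,d\in L^2(0,\infty)$. As $\|D(t)\|_F\leq\sqrt n\,\|D(t)\|_2$, our Assumption \ref{as} holds with $\sqrt n\,d$ in place of $d$. Condition 1 of \cite{FCL} contains our Condition \ref{pe}, with $\tau=h\Delta$.

The other hypotheses of that theorem are not used here. These are the independence of $A$ from $(D,w)$, the monotonicity and ratio conditions on $d$, the requirement $c(m)\to0$, all conditions involving the sequence $\rho(m)$, and the condition $D_k\to0$.
\end{remark}

We need the routine fact that second moments are finite. For completeness it is proved in Appendix \ref{app}.

\begin{lemma}\label{mom}
Under Assumption \ref{as}, $\|x(t)\|_{L^2}$ is bounded on every bounded interval.
\end{lemma}

By Remark \ref{rem:cover}, the next theorem contains Theorem 1 of \cite{FCL}.

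\begin{theorem}\label{main}
If Assumption \ref{as} and Condition \ref{pe} hold, then the solution of (\ref{sde}) is mean square asymptotically stable.
\end{theorem}

\begin{proof}
Write $t_m=m\tau$, $J_m=[t_m,t_{m+1}]$ and $x_m=x(t_m)$. For $t\in J_m$, let
\begin{equation}\label{eta}
\eta_m(t)=x(t)-x_m=\int_{t_m}^tA(s)x(s)ds+\int_{t_m}^tD(s)dw(s).
\end{equation}
Put
\[
v_m=\|x_m\|_{L^2},\qquad u_m=\sup_{t\in J_m}\|\eta_m(t)\|_{L^2},\qquad
\delta_m=\int_{J_m}a(s)ds+\bigg(\int_{J_m}d^2(s)ds\bigg)^{1/2}.
\]
These numbers are finite by Lemma \ref{mom} and Assumption \ref{as}. The Cauchy--Schwarz inequality gives $\delta_m^2\leq2\int_{J_m}(\tau a^2(s)+d^2(s))ds$, so $\sum_m\delta_m^2<\infty$. From now on, $m$ is large enough that $\delta_m\leq\frac12$ and (\ref{exc}) holds.

(I) \emph{The solution moves little on $J_m$.}
For $s\in J_m$ we have $\|x(s)\|_{L^2}\leq v_m+u_m$. Apply the Minkowski inequality to the first integral in (\ref{eta}) and the It\^o isometry to the second. This gives $u_m\leq\delta_m(1+v_m+u_m)$, and hence
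\begin{equation}\label{inc}
u_m\leq2\delta_m(1+v_m).
\end{equation}

(II) \emph{The second moment decreases, up to an error of order $\delta_m^2$.}
Substituting $x(s)=x_m+\eta_m(s)$ in (\ref{eta}), we get
\begin{equation}\label{cross}
x_m^\top\eta_m(t_{m+1})=x_m^\top\bigg(\int_{J_m}A(s)ds\bigg)x_m+\int_{J_m}x_m^\top A(s)\eta_m(s)ds+x_m^\top\int_{J_m}D(s)dw(s).
\end{equation}
The three terms on the right are integrable, and $x_m$ is $\F(t_m)$-measurable. Given $\F(t_m)$, the first term has conditional mean at most $-c(m)\|x_m\|_2^2$ by (\ref{exc}), and the third has conditional mean zero. The mean of the second is at most $\delta_mv_mu_m$ by the Cauchy--Schwarz inequality. Expanding the square of $x_{m+1}=x_m+\eta_m(t_{m+1})$ therefore gives
\[
v_{m+1}^2\leq v_m^2-2c(m)v_m^2+2\delta_mv_mu_m+u_m^2.
\]
By (\ref{inc}),
\begin{equation}\label{small}
2\delta_mv_mu_m+u_m^2\leq8\delta_m^2(1+v_m)^2\leq16\delta_m^2(1+v_m^2).
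\end{equation}
Thus
\begin{equation}\label{rec}
1+v_{m+1}^2\leq(1+16\delta_m^2)(1+v_m^2)-2c(m)v_m^2.
\end{equation}

(III) \emph{The limit is zero.}
Let $\Pi_m=\prod_{k\geq m}(1+16\delta_k^2)$. Since $\sum_k\delta_k^2<\infty$, these products are finite and decrease to $1$. Multiplying (\ref{rec}) by $\Pi_{m+1}\geq1$, we obtain
\[
\Pi_{m+1}(1+v_{m+1}^2)\leq\Pi_m(1+v_m^2)-2c(m)v_m^2.
\]
So the positive sequence $\Pi_m(1+v_m^2)$ is nonincreasing, and hence $v_m$ converges. Summing the same inequality gives $\sum_mc(m)v_m^2<\infty$. As $\sum_mc(m)=\infty$, the limit of $v_m$ is zero. Finally, $\sup_{t\in J_m}\|x(t)\|_{L^2}\leq v_m+u_m\to0$ by (\ref{inc}).
\end{proof}

\begin{remark}
Any correlation between the drift and the noise on $J_m$ enters only through the second term of (\ref{cross}) and through $\|\eta_m(t_{m+1})\|_2^2$. Both have mean of order $\delta_m^2(1+v_m^2)$ whatever that correlation is. This is why no independence is needed.
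\end{remark}

The same estimates control the sample paths. The proof of the following supplement is in Appendix \ref{app}.

\begin{corollary}\label{path}
If Assumption \ref{as} and Condition \ref{pe} hold, then $x(t)\to0$ a.s.
\end{corollary}

We next turn to polynomial bounds. With $\tau=h\Delta$, the following statement contains Theorem 2 of \cite{FCL}. The local integrability of $a$ and $d^2$ is tacit there, since that theorem is derived from Assumption 1 of \cite{FCL}.

\begin{theorem}\label{poly}
Let $\tau>0$, $0<\varepsilon_1\leq\frac12$ and $\varepsilon_2>0$. Suppose that

\noindent(a.1) $\|A(t)\|_2\leq a(t)$ and $\|D(t)\|_2\leq d(t)$ for $t\geq0$ a.s., where $a$ and $d^2$ are deterministic and locally integrable, $a(t)=\mathcal O((t+1)^{-\frac12-\varepsilon_1})$ and $d(t)=\mathcal O((t+1)^{-\frac12-\varepsilon_2})$;

\noindent(a.2) (\ref{exc}) holds for all large $m$, with $\liminf_{m\to\infty}c(m)(1+m\tau)^{\frac12+\varepsilon_1}>0$.

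\noindent Then the solution of (\ref{sde}) is mean square asymptotically stable.
\end{theorem}

\begin{proof}
Since $\varepsilon_1,\varepsilon_2>0$, (a.1) gives Assumption \ref{as}, with $\sqrt n\,d$ in place of $d$. Since $\frac12+\varepsilon_1\leq1$, (a.2) gives $\sum_mc(m)=\infty$ and hence Condition \ref{pe}. Apply Theorem \ref{main}.
\end{proof}

\begin{remark}
Theorem 2 of \cite{FCL} is stated for $\varepsilon_1\leq\frac12$, but its proof uses the exponent $4\varepsilon_1/(1-2\varepsilon_1)$, which is undefined at $\varepsilon_1=\frac12$. The proof above includes this endpoint.
\end{remark}

\section{Asymptotic convergence of the algorithm}\label{sec:conv}

We now apply Section \ref{sec:stab} to the error equation (\ref{err}).

\begin{theorem}\label{algthm}
Suppose that

\noindent(b.1) $\int_T^\infty(\alpha^2(t)+\beta^2(t))dt<\infty$ for some $T\geq0$;

\noindent(b.2) there is a constant $\rho_0$ with $\|\mathcal H(t)\|_2\leq\rho_0$ for $t\geq0$ a.s.;

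\noindent(b.3) Condition \ref{pe} holds for $A(t)=-\alpha(t)r(t)-\beta(t)(\Lap\otimes I_n)$.

\noindent Then every estimate $\theta_i(t)$ in (\ref{alg}) converges to $\theta$ in mean square and almost surely.
\end{theorem}

\begin{proof}
By (b.1) and (b.2), equation (\ref{err}) satisfies Assumption \ref{as} with
\[
a(t)=\rho_0^2|\alpha(t)|+\|\Lap\|_2|\beta(t)|,\qquad d(t)=C_G|\beta(t)|.
\]
Apply Theorem \ref{main} and Corollary \ref{path}.
\end{proof}

\begin{remark}
Theorem 3 of \cite{FCL} is a special case. There the $f_{ji}$ are constant and the filtration is generated by the independent processes $\mathcal H$ and $w$, so $w$ is a Wiener process for it. The gains satisfy $\alpha(t)=\mathcal O((t+1)^{-\frac12-\varepsilon_1})$ and $\beta(t)=\mathcal O((t+1)^{-\frac12-\varepsilon_2})$ with $0<\varepsilon_1\leq\varepsilon_2\leq\frac12$, which gives (b.1). The bound (b.2) is assumed there. The excitation hypothesis there implies (a.2) with $\tau=h\Delta$, which gives (b.3).
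\end{remark}

For Markovian measurement matrices, (b.3) can be checked as follows.

\begin{condition}\label{markov}
\leavevmode
\begin{itemize}
\item[(i)] The process $r(t)$ is a homogeneous Markov chain with respect to $\{\F(t)\}$, on a countable set of matrices $r_l$ with $\|r_l\|_2\leq\rho_0^2$. There are a distribution $\pi$ and constants $R,\nu>0$ such that its transition function satisfies $\sum_l|p_{kl}(t)-\pi_l|\leq Re^{-\nu t}$ for all $k$ and $t\geq0$.

\item[(ii)] The graph is balanced and has nonnegative weights. For some $\kappa\geq0$ we have $\lambda:=\lambda_{\min}(\bar r+\kappa\widehat{\mathcal L})>0$, where $\bar r=\sum_l\pi_lr_l$ and $\widehat{\mathcal L}=\frac12(\Lap+\Lap^\top)\otimes I_n$.

\item[(iii)] The gains satisfy (b.1). Moreover, $\alpha\geq\gamma$ and $\beta\geq\kappa\gamma$ for a nonincreasing function $\gamma:[0,\infty)\to[0,\infty)$ with $\int_0^\infty\gamma(t)dt=\infty$.
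\end{itemize}
\end{condition}

\begin{corollary}\label{markovcor}
Under Condition \ref{markov}, every estimate $\theta_i(t)$ in (\ref{alg}) converges to $\theta$ in mean square and almost surely.
\end{corollary}

The proof is in Appendix \ref{app}.

\begin{remark}
The case $\kappa=0$ corresponds to Corollary 1 of \cite{FCL}, except that we also impose the lower bounds on the gains in (iii). The statement in \cite{FCL} lists only upper bounds, although its proof uses a lower bound on $\alpha$. Some lower bound is necessary, since the estimates never move when $\alpha=\beta=0$.
\end{remark}

\section{Examples}\label{sec:ex}

Each of the following scalar equations, with $x_0=1$ and $\tau=1$, violates one of the three requirements on $c$, $d$ and $a$ and meets the other two. None is mean square asymptotically stable.

(i) \emph{Divergence of $\sum_mc(m)$.} Let $A(t)=-e^{-t}$ and $D=0$. Then (\ref{exc}) holds with $c(m)=e^{-m}(1-e^{-1})>0$, but $x(t)\to e^{-1}$.

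(ii) \emph{Square integrability of $d$.} Let $A(t)=-(1+t)^{-1}$ and $D(t)=(1+t)^{-1/2}$. Then $(1+t)x(t)=1+\int_0^t(1+s)^{1/2}dw(s)$, so $\E[x^2(t)]\to\frac12$.

(iii) \emph{Square integrability of $a$.} Let $\xi_m$ be independent fair signs, with $\xi_m$ revealed at time $m+\frac12$. Let $D=0$, and let $A(t)=2\xi_m-\frac12$ on $[m+\frac12,m+1)$ and $A(t)=0$ elsewhere. Then (\ref{exc}) holds with $c(m)=\frac14$, but $\E[x^2(m)]=(e^{-1/2}\cosh2)^m\to\infty$.

\section{Conclusions}\label{sec:conc}

The three theorems of \cite{FCL} follow from one increment bound and one expansion of a square. With deterministic square integrable coefficient bounds, the cost of freezing the state on each excitation interval is summable. The excitation condition then forces the second moment to zero. Under the same hypotheses, the argument covers noise intensities of linear growth and gives almost sure convergence. Unbounded measurement matrices and time-varying parameters are not treated here.

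\appendices
\section{Supplementary proofs}\label{app}

\noindent\textbf{Proof of Lemma \ref{mom}:}
Any interval $[0,T']$ splits into finitely many intervals $[s,s']$ on which $\int_s^{s'}a(t)dt+(\int_s^{s'}d^2(t)dt)^{1/2}\leq\frac12$. By induction, it suffices to treat one of them, assuming $\|x(s)\|_{L^2}<\infty$. For $K>0$, let
\[
\sigma_K=\inf\{t\geq s:\|x(t)-x(s)\|_2\geq K\},\qquad U_K=\sup_{s\leq t\leq s'}\|x(t\wedge\sigma_K)\|_{L^2}.
\]
Since the paths are continuous, $U_K\leq\|x(s)\|_{L^2}+K<\infty$, and $\sigma_K\to\infty$ as $K\to\infty$. Apply the Minkowski inequality and the It\^o isometry to (\ref{sde}) stopped at $\sigma_K$. This gives $U_K\leq\|x(s)\|_{L^2}+\frac12(1+U_K)$, that is, $U_K\leq2\|x(s)\|_{L^2}+1$. By Fatou's lemma, $\|x(t)\|_{L^2}$ obeys the same bound on $[s,s']$.
\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{path}:}
We keep the notation of the proof of Theorem \ref{main} and again take $m$ large. That proof shows that $v_m$ and $u_m$ are bounded. Let
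\[
Z_m=2\|x_m\|_2\int_{J_m}a(s)\|\eta_m(s)\|_2ds+\|\eta_m(t_{m+1})\|_2^2.
\]
Then $\E[Z_m]\leq2\delta_mv_mu_m+u_m^2$, which is summable by (\ref{small}). Taking conditional expectations in (\ref{cross}) and using $c(m)\geq0$, we get
\[
\E\big[\|x_{m+1}\|_2^2\,\big|\,\F(t_m)\big]\leq\|x_m\|_2^2+\E[Z_m\,|\,\F(t_m)].
\]
Hence $S_m=\|x_m\|_2^2+\E[\sum_{k\geq m}Z_k\,|\,\F(t_m)]$ is a nonnegative supermartingale, and so it converges a.s. Since $\E[S_m]\to0$, Fatou's lemma shows that the limit is zero. Thus $x_m\to0$ a.s.

It remains to control the path inside $J_m$. Doob's inequality states that $\E[\sup_{t\in J_m}\|M(t)\|_2^2]\leq4\E[\|M(t_{m+1})\|_2^2]$ for a continuous square integrable martingale $M$ on $J_m$. Applying it to the stochastic integral in (\ref{eta}) gives
\[
\E\Big[\sup_{t\in J_m}\|\eta_m(t)\|_2^2\Big]\leq4\delta_m^2(1+v_m+u_m)^2.
\]
The right side is summable. Therefore $\sup_{t\in J_m}\|\eta_m(t)\|_2\to0$ a.s., and $x(t)\to0$ a.s.
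\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{markovcor}:}
Hypothesis (b.1) is assumed, and (b.2) holds because $\|\mathcal H(t)\|_2^2=\|r(t)\|_2$. We verify (b.3) with $\tau=(1+\rho_0^2R/\nu)/\lambda$, writing $t_m=m\tau$ and $J_m=[t_m,t_{m+1}]$.

By the Markov property and Condition \ref{markov} (i),
\[
\big\|\E[r(s)\,|\,\F(t_m)]-\bar r\big\|_2\leq\rho_0^2Re^{-\nu(s-t_m)},\qquad s\geq t_m.
\]
Integrating over $J_m$ and using Condition \ref{markov} (ii), we get
\[
\E\bigg[\int_{J_m}\big(r(s)+\kappa\widehat{\mathcal L}\big)ds\,\bigg|\,\F(t_m)\bigg]\geq\Big(\lambda\tau-\frac{\rho_0^2R}{\nu}\Big)I_{Nn}=I_{Nn}.
\]
For a balanced graph, $\xi^\top\Lap\xi=\frac12\sum_{i,j}a_{ij}(\xi_i-\xi_j)^2$, so $\widehat{\mathcal L}\geq0$. Also $r(s)\geq0$. Hence Condition \ref{markov} (iii) gives, for $s\in J_m$,
\[
-\tfrac12\big(A(s)+A^\top(s)\big)=\alpha(s)r(s)+\beta(s)\widehat{\mathcal L}\geq\gamma(t_{m+1})\big(r(s)+\kappa\widehat{\mathcal L}\big).
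\]
The last two displays give (\ref{exc}) with $c(m)=\gamma(t_{m+1})$. Since $\gamma$ is nonincreasing, $\sum_mc(m)\geq\tau^{-1}\int_\tau^\infty\gamma(t)dt=\infty$. Theorem \ref{algthm} now applies.
\qed

\begin{thebibliography}{9}

\bibitem{Guo}
L. Guo, ``Estimating time-varying parameters by the Kalman filter based algorithm: Stability and convergence,'' \emph{IEEE Trans. Autom. Control}, vol. 35, no. 2, pp. 141--147, 1990.

\bibitem{WLZ}
J. Wang, T. Li, and X. Zhang, ``Decentralized cooperative online estimation with random observation matrices, communication graphs and time delays,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021; arXiv:1908.08245.

\bibitem{ZLF}
X. Zhang, T. Li, and X. Fu, ``Decentralized online regularized learning over random time-varying graphs,'' arXiv:2206.03861.

\bibitem{Geman}
S. Geman, ``Some averaging and stability results for random differential equations,'' \emph{SIAM J. Appl. Math.}, vol. 36, no. 1, 1979.

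\bibitem{BD}
A. N. Bishop and P. Del Moral, ``Stability properties of systems of linear stochastic differential equations with random coefficients,'' arXiv:1804.09349.

\bibitem{FCL}
X. Fu, Y. Chen, and T. Li, ``Continuous-time decentralized online estimation with additive noises,'' arXiv:2606.31384, 2026.

\bibitem{AP}
D. Aeyels and J. Peuteman, ``A new asymptotic stability criterion for nonlinear time-variant differential equations,'' \emph{IEEE Trans. Autom. Control}, vol. 43, no. 7, pp. 968--971, 1998.

\bibitem{SY}
R. Srikant and L. Ying, ``Finite-time error bounds for linear stochastic approximation and TD learning,'' in \emph{Proc. Conf. Learning Theory}, 2019; arXiv:1902.00923.

\bibitem{RS}
H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}, J. S. Rustagi, Ed. New York: Academic Press, 1971, pp. 233--257.

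\end{thebibliography}

\end{document}
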